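# Iterated Kernel Imputation without Complete Data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The averaging method of Titterington and Mill (1983) for incomplete data can be iterated, and it then needs no complete observations. We ask which densities the iteration recovers when the kernel is Normal, the smoothing parameter does not decrease too quickly and each observation lacks one variable. For a regular trivariate density $p$ observed only through its three pairs of variables, consistency requires that $\Delta p/p$ have no three-factor interaction, where $\Delta$ is the Laplacian. Absence of such interaction from $\log p$ is not enough. Under a restriction on the curvature of $\log p$ the requirement is also sufficient, from any kernel starting estimate that keeps half its mass in a fixed ball. In particular, every non-singular trivariate Normal density is recovered. The results extend to $k$ variables. They are unchanged by adding complete observations whose proportion is of smaller order than the squared smoothing parameter.

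*Keywords*: DENSITY ESTIMATION; MISSING DATA; KERNEL; IMPUTATION; SELF-CONSISTENCY; GIVEN MARGINALS; STATISTICAL MATCHING

## 1. INTRODUCTION

In method (B) of Titterington and Mill (1983), the kernel attached to an incomplete observation is averaged over an estimated conditional density of the missing value. That conditional density comes from the complete observations. Their paper closes with a case in which there are none: three variables are observed only in pairs, giving data sets $D_{12}$, $D_{13}$ and $D_{23}$. They note that a good procedure is hard to formulate, and that consistency cannot be guaranteed because the margins do not determine the joint density.

A natural procedure is to guess the joint density, apply method (B) with the conditionals of the guess, and repeat. With exact margins and no smoothing, every density with those margins would be a fixed point. One might therefore expect the result to reflect the initial guess. We ask instead whether the smoothing itself chooses a joint density, and if so which.

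The iteration is an instance of the smoothed *EM* algorithm of Silverman *et al.* (1990); Braun *et al.* (2005) use a similar one for interval-censored data. Eggermont and LaRiccia (1995) obtain a likelihood interpretation by introducing a non-linear smoother, which changes the algorithm. Recent non-parametric theory recovers the joint density when complete observations have positive probability; see Chérief-Abdellatif and Näf (2026) and Zou and Näf (2026).

Without that assumption, Kholkin *et al.* (2026) show that the unsmoothed population iteration reproduces the observed margins, but do not identify the joint limit. Basteri *et al.* (2026) prove consistency of the margins for a different kernel estimator, and leave recovery of the joint density under structural assumptions to future work. The classical way of choosing among densities with given margins is maximum entropy (Csiszár, 1975), which corresponds to absence of three-factor interaction from $\log p$.

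We show that the assumption implicit in iterated kernel imputation is instead

$$\frac{\partial^3}{\partial x_1\partial x_2\partial x_3}\left(\frac{\Delta p}{p}\right)=0 .$$

Under the regularity and bandwidth conditions of Section 2, this equation is necessary for consistency. With a curvature condition and a mild restriction on the starting value, it is also sufficient. The results concern the iteration computed from the samples, and allow arbitrarily many steps.

Throughout, the data sets are random samples from the corresponding margins, as when values are missing completely at random.

## 2. GENERAL APPROACH

Let $p$ be a density on $\mathbb R^k$ and let $2\le m\le k$. For $j=1,\dots,m$ there are $n_j$ independent observations lacking the $j$th variable only. Put $n=\sum n_j$ and $\theta_j=n_j/n$.

When $j$ is understood we write $x=(y,z)$, with $z=x_j$. For a density $f$, let $f_j(y)$ be the marginal density of $y$ and $f(z\mid y)$ the conditional density of $z$. The $j$th data set is a sample from $p_j$, with empirical distribution $\hat p_j$. Let $\mathcal F$ be the class of densities $f$ with $f_j=p_j$ for all $j\le m$.

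Write $K_s$ for convolution with the Normal density having mean zero and covariance $s$ times the identity. Method (B), using the conditionals of $f$ and smoothing parameter $h$, gives

$$Tf=K_{h^2}\mu_f,\qquad \mu_f=\sum_{j=1}^m\theta_j\,\hat p_j(dy)\,f(z\mid y)\,dz. \tag{1}$$

Let $\mathcal K$ be the class of densities $K_{h^2}\mu$, with $\mu$ a probability measure. We take $f^{(0)}\in\mathcal K$, possibly depending on the data, and put $f^{(t+1)}=Tf^{(t)}$. The product of the univariate kernel estimates is one possible start. A self-consistent estimate, satisfying $Tf=f$, gives a constant sequence and is also covered.

We say that the iteration *settles on* a density $q$ if

$$\limsup_{t\to\infty}\|f^{(t)}-q\|_1\to0\quad\text{in probability, as }n\to\infty .$$

It is *consistent* if it settles on $p$.

Let $w$ be the largest of the quadratic Wasserstein distances between $p_j$ and $\hat p_j$. Thus for each $j$ there is a pair $(Y,\hat Y)$ with these distributions and $\mathbb E|\hat Y-Y|^2\le w^2$. We assume throughout that

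$$h\to0,\qquad \liminf\theta_j>0,\qquad w\,|\log h|^{1/2}/h^3\to0\ \text{ in probability}. \tag{2}$$

If $p$ has finite second moments then $w\to0$ in probability, so the last condition holds whenever $h$ decreases slowly enough.

A positive density $q$ is called *regular* if $\log q$ has bounded continuous second derivatives and $q$ satisfies a Poincaré inequality,

$$\operatorname{var}_q(u)\le C\int q\,|\nabla u|^2 .$$

A regular density has finite moments, entropy and Fisher information. The Poincaré inequality holds with $C=1/a$ if all eigenvalues of $-\nabla^2\log q$ are at least $a>0$ (Brascamp and Lieb, 1976); such a density is *strongly log-concave*. The inequality survives multiplication of $q$ by a factor bounded away from zero and infinity.

**Theorem 1.** *Suppose that (2) holds and $p$ is regular. If, for some choice of starting values, the iteration settles on a regular density $q$, then $q\in\mathcal F$ and, in the sense of distributions,*

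$$\frac{\partial^m}{\partial x_1\cdots\partial x_m}\left(\frac{\Delta q}{q}\right)=0. \tag{3}$$

Informally, a fixed point satisfies $f\approx f\sum\theta_jp_j/f_j+\frac12h^2\Delta f$. This makes $\Delta f/f$ a sum of functions each free of one variable, which is the meaning of (3).

For the converse we use the following condition.

(C) For each line parallel to a coordinate axis there is an $a>0$ such that the second derivative of $-\log q$ along that line lies between $a$ and $6a/5$.

Every non-singular Normal density satisfies (C), whatever its correlations.

**Theorem 2.** *Suppose that $m=k$, that (2) holds and that $\mathcal F$ contains a regular density $q$ satisfying (3) and (C). Suppose also that, with probability tending to one, $f^{(0)}$ gives mass at least $\frac12$ to a fixed ball. Then, whenever $t_nh^2\to\infty$,*

$$\sup_{t\ge t_n}\mathrm{KL}(q\,\|\,f^{(t)})\to0\quad\text{in probability},$$

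*where $\mathrm{KL}(q\|f)=\int q\log(q/f)$. In particular, the iteration settles on $q$.*

Hence, for $m=k$, such starting values and a regular $p$ satisfying (C), **the iteration is consistent if and only if $p$ satisfies (3)**. Both theorems are proved in Section 4.

## 3. TRIVARIATE CASE

We first make (2) explicit for $k=3$ and strongly log-concave $p$. The bivariate margins are then strongly log-concave (Brascamp and Lieb, 1976), so each is a Lipschitz image of the standard bivariate Normal distribution (Caffarelli, 2000). For a sample of size $n$ from that distribution, the expected squared Wasserstein distance is $O\{n^{-1}(\log n)^2\}$ (Ledoux, 2019).

Thus, with the $\theta_j$ bounded away from zero, (2) holds for $h=cn^{-\alpha}$ whenever $0<\alpha<\frac16$. This includes the order $n^{-1/7}$ given by Titterington and Mill for three variables.

Consider the data sets $D_{12}$, $D_{13}$ and $D_{23}$, so that $m=3$. For a Normal density with mean $\xi$ and inverse covariance matrix $Q$,

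$$\Delta p/p=(x-\xi)^{\mathrm T}Q^2(x-\xi)-\operatorname{tr}Q. \tag{4}$$

This satisfies (3), so the iteration is consistent, although no Normal model is fitted.

More generally, let

$$\log p=\text{constant}-\tfrac12x^{\mathrm T}Qx+\sum_i u_i(x_i),$$

where each $u_i$ is bounded and twice continuously differentiable, with $|u_i''|\le Q_{ii}/11$. This density is regular and satisfies (C). It satisfies (3) because no term of $\Delta p/p=\Delta\log p+|\nabla\log p|^2$ involves all three variables. Theorem 2 therefore applies.

On the other hand, let

$$\log p=\text{constant}-\tfrac12|x|^2+\delta(\sin x_1+\sin x_2)\sin x_3,\qquad0<\delta<\tfrac14. \tag{5}$$

This density is regular and strongly log-concave. Its first two variables are conditionally independent given the third, so $\log p$ has no three-factor interaction. Nevertheless the left-hand side of (3) is $-2\delta^2\cos x_1\cos x_2\sin2x_3$. The iteration is therefore inconsistent from every start.

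The case $m=2$, with only $D_{13}$ and $D_{23}$, is that of statistical matching. There the customary choice is conditional independence of $x_1$ and $x_2$ given $x_3$ (Rässler, 2002). For a Normal density this means $Q_{12}=0$, whereas (3) and (4) require $(Q^2)_{12}=0$. The two conditions hold together only if $Q_{13}Q_{23}=0$. For Normal data with both observed correlations non-zero, the iteration cannot settle on the conditionally independent density.

As an illustration, take unit variances, both observed correlations equal to $\rho$ and unobserved correlation $\sigma$. Then

$$\operatorname{tr}Q=1+\frac1{1-\sigma}+\frac{1+2\rho^2}{1+\sigma-2\rho^2},\qquad \frac{\partial\operatorname{tr}Q}{\partial\sigma}=-2(Q^2)_{12}.$$

The only Normal density on which the iteration could settle thus has $\sigma=b-2/(1+b)$, where $b=(1+2\rho^2)^{1/2}$. Some values are given in Table 1. Theorem 2 does not cover this design, and we do not claim that the iteration does settle there.

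TABLE 1

*Values of the unobserved correlation*

| $\rho$ | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|
| Conditional independence | 0.040 | 0.160 | 0.360 | 0.640 |
| Equation (3) | 0.058 | 0.218 | 0.446 | 0.713 |

## 4. ASYMPTOTIC THEORY

By passing to subsequences on which the assumed convergences hold almost surely, we may regard the data as fixed and (2) as a statement about ordinary limits. Constants $C$ depend neither on $n$ nor on the current estimate.

Fix a regular $q\in\mathcal F$, and put

$$L(f)=\mathrm{KL}(q\|f),\qquad R(f)=\sum_j\theta_j\mathrm{KL}(p_j\|f_j),\qquad I=\int q|\nabla\log q|^2 .$$

For $f=qe^{\ell}$, put $J(f)=\int q|\nabla\ell|^2$ and

$$\mathcal E_q(f)=J(f)+\int\nabla q\cdot\nabla\ell=\int\left(q|\nabla\log f|^2-\nabla q\cdot\nabla\log f\right). \tag{6}$$

The Cauchy–Schwarz inequality gives $\mathcal E_q\ge J-(IJ)^{1/2}$, whence

$$\mathcal E_q\ge-I/4,\qquad J\le I+2\mathcal E_q. \tag{7}$$

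The use of $L$ to follow an *EM* iteration goes back to Csiszár and Tusnády (1984). For smooth $f$, (6) is the functional $\int q\,\Delta f/f$ of Donsker and Varadhan (1975).

### 4.1. *The Effect of One Step*

For $f=K_s\mu$ on $\mathbb R^d$, define $\Lambda\ge0$ by

$$e^{-\Lambda(x)}=(2\pi s)^{d/2}f(x)=\int e^{-|x-\xi|^2/2s}\mu(d\xi).$$

Let $\mathbb E_x$ denote expectation under the probability measure $e^{\Lambda(x)-|x-\xi|^2/2s}\mu(d\xi)$. The divergence of this measure from $\mu$ is non-negative, so $\mathbb E_x|x-\xi|^2\le2s\Lambda(x)$. Also

$$\nabla\Lambda=\mathbb E_x(x-\xi)/s,\qquad \Delta f/f=\mathbb E_x|x-\xi|^2/s^2-d/s.$$

Therefore

$$|\nabla\Lambda|^2\le2\Lambda/s,\qquad|\Delta f/f|\le(2\Lambda+d)/s. \tag{8}$$

In particular $\Lambda^{1/2}$ has Lipschitz constant $(2s)^{-1/2}$, which gives

$$|\Lambda(x+v)-\Lambda(x)|\le|v|\{2\Lambda(x)/s\}^{1/2}+|v|^2/2s. \tag{9}$$

Jensen's inequality under $\mathbb E_x$ gives

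$$\Lambda(x+v)-\Lambda(x)\le v\cdot\nabla\Lambda(x)+|v|^2/2s. \tag{10}$$

We record two consequences. First, suppose that $f\in\mathcal K$ gives mass at least $\frac12$ to a fixed ball. Then $\Lambda\le C|\log h|$ at some point of the ball, and (9) shows that

$$L(f)\le Ch^{-2}. \tag{11}$$

Secondly, $\Lambda$ grows at most quadratically, locally uniformly in $s>0$. Hence (8) justifies differentiation under the integral and integration by parts, and the heat equation gives

$$\frac{d}{ds}L(K_s\mu)=-\tfrac12\mathcal E_q(K_s\mu). \tag{12}$$

**Lemma 1.** *There are numbers $\delta_n\to0$ such that, for all $f\in\mathcal K$, with $e(f)=\delta_nh^2\{1+L(f)\}^{1/2}$,*

$$L(K_{h^3}\mu_f)\le L(f)-R(f)+e(f), \tag{13}$$

$$\|K_s\mu_f-K_sf\|_1\le\{2R(f)\}^{1/2}+\{2e(f)\}^{1/2},\qquad s\ge h^3. \tag{14}$$

*Proof.* For $g=q$ or $g=f$, let $\nu_g=\sum\theta_jp_j(y)g(z\mid y)$. Note that $\nu_q=q$.

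Choose $j$ with probability $\theta_j$, and then $(Y,\hat Y)$ as in the definition of $w$. The densities $K_s\nu_g$ and $K_s\mu_f$ are both mixtures over $(j,Y,\hat Y)$. Each component is the product of a Normal density in $y$, centred at $Y$ or $\hat Y$, and a smoothed conditional density in $z$. Divergence is jointly convex and is not increased by convolution, so

$$\mathrm{KL}(K_s\nu_g\|K_s\mu_f)\le\frac{w^2}{2s}+\sum_j\theta_j\,\mathbb E\,\mathrm{KL}\{g(\cdot\mid Y)\,\|\,f(\cdot\mid\hat Y)\}. \tag{15}$$

Let $\Lambda$ and $\Lambda_j$ correspond to $f$ and $f_j$, with $s=h^2$. Since $\mathrm{KL}(p_j\|f_j)\le L(f)$, both $\int q\Lambda$ and $\int p_j\Lambda_j$ are at most $L(f)+C|\log h|$. Moreover

$$\log\frac{f(z\mid Y)}{f(z\mid\hat Y)}=\{\Lambda(\hat Y,z)-\Lambda(Y,z)\}+\{\Lambda_j(Y)-\Lambda_j(\hat Y)\}.$$

Integrate this against $g(z\mid Y)$. The second bracket is bounded by (9), and so is the first when $g=q$. When $g=f$, apply (10) to the first bracket, and then use (8) and the identity $\int f(z\mid y)\nabla_y\Lambda\,dz=\nabla\Lambda_j(y)$.

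In either case, the Cauchy–Schwarz inequality bounds the expectation of the result by

$$C(w/h)\{L(f)+|\log h|\}^{1/2}+w^2/h^2.$$

By (2), this is $o(h^2)\{1+L(f)\}^{1/2}$, uniformly in $f$. So is $w^2/2s$ for $s\ge h^3/2$. Apart from such terms, the right-hand side of (15) is therefore at most $L(f)-R(f)$ when $g=q$, by the chain rule for divergence, and at most zero when $g=f$.

The case $g=f$ yields (14) by Pinsker's inequality, since

$$\|\nu_f-f\|_1\le\sum\theta_j\|p_j-f_j\|_1\le\{2R(f)\}^{1/2}.$$

For (13), let $H$ denote differential entropy. De Bruijn's identity and the decrease of Fisher information under convolution (Stam, 1959) give $H(K_uq)-H(q)\le uI/2$. Jensen's inequality gives $\log K_{2u}\mu\ge K_u\log K_u\mu$. Hence, for any probability measure $\mu$,

$$L(K_{2u}\mu)\le\mathrm{KL}(K_uq\|K_u\mu)+uI/2. \tag{16}$$

Take $u=h^3/2$ and $\mu=\mu_f$, and use the case $g=q$. ∎

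Combining (12) and (13), we obtain

$$L(Tf)\le L(f)-R(f)-\tfrac12\int_{h^3}^{h^2}\mathcal E_q(K_s\mu_f)\,ds+e(f). \tag{17}$$

In particular, by (7),

$$L(Tf)\le L(f)+Ch^2\{1+L(f)\}. \tag{18}$$

### 4.2. *Steps that Make Little Progress*

**Lemma 2.** *Let $f_n\in\mathcal K$ and $L_n=L(f_n)$. Suppose that $L_n=O(h^{-2})$ and*

$$L(Tf_n)\ge L_n-o(1)\min\{1,\,h^2(1+L_n)^2\}. \tag{19}$$

*Then, along a subsequence, $f_n$ converges weakly to a density $f^*=qe^\ell\in\mathcal F$, with $\ell$ and $\nabla\ell$ square integrable under $q$. Further, $L_n\to L(f^*)$ and $\mathcal E_q(f^*)\le0$.*

*Proof.* Let $e_n\ge0$ be the sum of $e(f_n)$ and the error term in (19). Then $e_n\to0$ and $e_n=o(h^2)(1+L_n)^2$. By (17),

$$R(f_n)+\tfrac12\int_{h^3}^{h^2}\mathcal E_q(K_s\mu_{f_n})\,ds\le e_n.$$

It follows from (7) that $R(f_n)\to0$. It also follows that, for some $s_n\in[h^3,h^2]$, the density $\phi_n=K_{s_n}\mu_{f_n}$ satisfies

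$$\mathcal E_q(\phi_n)\le o(1)(1+L_n)^2. \tag{20}$$

By (7) and (12), $L(K_s\mu_{f_n})-sI/8$ is non-increasing in $s$. Together with (13) and (19), this gives $L(\phi_n)=L_n+o(1)$.

By (14), $\|\phi_n-K_{s_n}f_n\|_1\to0$. Since $R(f_n)\to0$, each margin $(\phi_n)_j$ therefore converges to $p_j$ in $L^1$. These margins are consequently uniformly integrable. The sequence $\phi_n$ is tight, because $m\ge2$ ensures that every variable appears in some margin.

Write $\phi_n=qe^{\ell_n}$, $J_n=J(\phi_n)$ and $x=(y,z)$ with $z=x_1$.

*Boundedness.* Choose a cube $B=B'\times B''$, with $B''$ an interval of values of $z$, to which every $\phi_n$ gives mass at least $\frac12$. With $|\cdot|$ denoting Lebesgue measure, let

$$A_n=\Big\{y\in B':\int_{B''}\phi_n(y,z)\,dz\ge(4|B'|)^{-1}\Big\}.$$

This set has mass at least $\frac14$ under $(\phi_n)_1$. By uniform integrability, $|A_n|$ is bounded away from zero.

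For $y\in A_n$ we have $\ell_n(y,z)\ge-C$ at some $z\in B''$. Hence, throughout $A_n\times B''$,

$$\ell_n(y,z)\ge-C-\int_{B''}|\partial_z\ell_n(y,z')|\,dz'.$$

As $q$ is bounded away from zero on $B$, integration gives $\int_{A_n\times B''}\ell_n\ge-C(1+J_n^{1/2})$.

The mean of $\ell_n$ under $q$ is $-L(\phi_n)$, so the Poincaré inequality gives $\int_B|\ell_n+L(\phi_n)|\le CJ_n^{1/2}$. These two bounds imply that $L(\phi_n)\le C(1+J_n^{1/2})$. With (7) and (20),

$$(1+L_n)^2\le C(1+J_n)\le C+o(1)(1+L_n)^2.$$

Thus $L_n$ and $J_n$ are bounded, and $\limsup\mathcal E_q(\phi_n)\le0$.

*Convergence.* Both $\ell_n$ and $\nabla\ell_n$ are now bounded in $L^2(q)$. By Rellich's theorem on each ball, a subsequence of $\ell_n$ converges to some $\ell$ almost everywhere and in $L^1(q)$, with gradients converging weakly in $L^2(q)$. For $f^*=qe^\ell$ this gives $L_n\to L(f^*)$. Weak lower semicontinuity in (6) gives $\mathcal E_q(f^*)\le0$.

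It remains to show that no mass is lost. On any cube $B=B'\times B''$, put $U_n(y)=\max_{z\in B''}|\ell_n(y,z)|$. Then

$$U_n(y)\le|B''|^{-1}\int_{B''}|\ell_n|\,dz+\int_{B''}|\partial_z\ell_n|\,dz,$$

so $U_n$ is bounded in $L^1(B')$.

The mass of $\phi_n$ on $B\cap\{\ell_n>M\}$ is at most the mass of $(\phi_n)_1$ on $\{U_n>M\}$, a set of measure at most $C/M$. It therefore tends to zero as $M\to\infty$, uniformly in $n$. Elsewhere on $B$ we have $\phi_n\le e^Mq$.

Thus $\phi_n$ is uniformly integrable on cubes. Being tight, it converges to $f^*$ in $L^1$, and so $f^*\in\mathcal F$. Finally, $K_{s_n}f_n\to f^*$ in $L^1$ and $s_n\to0$, so $f_n\to f^*$ weakly. ∎

### 4.3. *Proof of Theorem 1*

Call the density on which the iteration settles $g$, and keep $q$ for an arbitrary regular member of $\mathcal F$.

For each large $n$, all sufficiently late iterates are within $o(1)$ of $g$ in $L^1$, so they satisfy (11). Since $L\ge0$, it cannot decrease by more than $h^4$ at every late step. We may therefore choose a late iterate $f_n$ with $L(Tf_n)\ge L(f_n)-h^4$. Lemma 2 applies, and its limit must be $g$. Hence

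$$g\in\mathcal F,\qquad\mathcal E_q(g)\le0.$$

The choice $q=p$ establishes the first assertion of the theorem.

Now let $\chi=\partial_1\cdots\partial_m u$, with $u$ smooth and of compact support. The integral of $\chi$ over any one of $x_1,\dots,x_m$ vanishes. Thus $q=g+\tau\chi$ is a regular member of $\mathcal F$ for small $\tau$ of either sign.

The last expression in (6) is linear in $q$, and $\mathcal E_g(g)=0$. Integration by parts therefore gives

$$0\ge\mathcal E_q(g)=\tau\int\chi\,\Delta g/g.$$

The integral must vanish for every $u$, which is (3). ∎

### 4.4. *A Univariate Inequality*

For Theorem 2 we must show that the limit in Lemma 2 can only be $q$. This rests on the following inequality.

**Lemma 3.** *Let $g$ be a density on $\mathbb R$ with $a\le-(\log g)''\le6a/5$ for some $a>0$, and let $\mathbb E$ denote expectation under $g$. If $\ell$ is locally absolutely continuous, $\mathbb E\ell'^2<\infty$ and $\mathbb Ee^\ell=1$, then*

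$$G=\mathbb E\ell'^2+\mathbb E(\ell'g'/g)+\mathbb E(e^\ell g''/g)\ge0,$$

*with equality only if $\ell=0$.*

*Proof.* By a change of location and scale, take $a=1$ and the mode at zero. Put $\beta=6/5$ and $V=g''/g$. Then

$$V(x)\ge x^2-\beta,\qquad \mathbb EV=0,\qquad \mathbb E(g'/g)^2\le\beta.$$

Let $\psi=\ell-\mathbb E\ell$ and $r=(\mathbb E\ell'^2)^{1/2}$. The Poincaré inequality gives $\mathbb E\psi^2\le r^2$. Put

$$\omega=\mathbb E(V\psi)=-\mathbb E(\ell'g'/g),$$

so that $|\omega|\le\beta^{1/2}r$.

Write $\varrho(u)=e^u-1-u\ge0$ and $Z=\mathbb Ee^\psi=1+\mathbb E\varrho(\psi)$. Since $e^\ell=e^\psi/Z$,

$$\begin{aligned}ZG&=Z(r^2-\omega)+\omega+\mathbb E\{V\varrho(\psi)\}\\&=r^2+\mathbb E\{(r^2-\omega+V)\varrho(\psi)\}\ \ge\ r^2-\mathbb E\{c\,\varrho(\psi)\},\end{aligned}$$

where $c(x)=\beta+\beta^{1/2}r-r^2-x^2$. It is enough to prove that

$$c(x)\,\varrho\{\psi(x)\}<\psi(x)^2\quad\text{wherever }\psi(x)\ne0. \tag{21}$$

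Indeed, (21) gives $ZG>r^2-\mathbb E\psi^2\ge0$ unless $\psi=0$, and in that case $\ell=0$ and $G=0$.

Inequality (21) is clear where $c(x)\le0$. Since $c(x)\le5\beta/4-x^2$, we may suppose that $c(x)>0$ and $x^2<3/2$.

Let $F$ be the distribution function of $g$. Then $\psi(x)=\int_{-\infty}^xF\psi'-\int_x^\infty(1-F)\psi'$. Hence $|\psi(x)|\le r\kappa(x)^{1/2}$, where

$$\kappa(x)=\int_{-\infty}^xF^2/g+\int_x^\infty(1-F)^2/g .$$

We bound $\kappa$ using the standard Normal density $\varphi$ and distribution function $\Phi$. From $e^{-\beta x^2/2}\le g(x)/g(0)\le e^{-x^2/2}$ we have $g(0)\ge(2\pi)^{-1/2}$ and $g\le\beta^{1/2}\varphi$.

For $x,v\ge0$ we also have $g(x+v)/g(x)\le\varphi(x+v)/\varphi(x)$. Thus $(1-F)/g\le(1-\Phi)/\varphi$ on the positive half-line, and a symmetric bound holds on the negative half-line. Therefore

$$\kappa(0)\le2\beta^{1/2}\int_0^\infty(1-\Phi)^2/\varphi=\beta^{1/2}\log2<0.76.$$

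The integral is evaluated from the polar-coordinate formula

$$\{1-\Phi(x)\}^2=\pi^{-1}\int_0^{\pi/4}\exp\{-x^2/(2\sin^2\vartheta)\}\,d\vartheta,\qquad x\ge0,$$

which reduces it to $\int_0^{\pi/4}\tan\vartheta\,d\vartheta=\frac12\log2$.

For $x\ge0$ we have $F(x)\le\frac12\beta^{1/2}+g(0)x$. If also $x^2\le3/2$, then

$$\kappa'(x)=\frac{2F(x)-1}{g(x)}\le e^{0.9}\{(2\pi)^{1/2}(\beta^{1/2}-1)+2x\}\le2.46\,(0.24+2x).$$

Negative $x$ is treated by reflection. Thus $\kappa(x)\le0.76+0.6|x|+2.46x^2$ for $x^2\le3/2$.

Maximizing over $r$, and then using $(u+v)^2\le\frac32u^2+3v^2$, we find that

$$\begin{aligned}c+\tfrac23r\kappa^{1/2}&\le\beta-x^2+\tfrac14\big(\beta^{1/2}+\tfrac23\kappa^{1/2}\big)^2\\&\le\tfrac{11}8\beta+\tfrac13\kappa-x^2\\&\le1.904+0.2|x|-0.18x^2<2.\end{aligned}$$

Consequently $0<c<2(1-|\psi|/3)$. Comparison of power series gives $\varrho(u)\le u^2/\{2(1-|u|/3)\}$ for $|u|<3$, and (21) follows. ∎

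### 4.5. *Proof of Theorem 2*

Let $q$ be as in the theorem, and let $f^*=qe^\ell$ be any limit supplied by Lemma 2. We first show that $f^*=q$.

The function $V=\Delta q/q$ is continuous and grows at most quadratically. By (3) and mollification, its $k$-fold mixed differences vanish. Taking these differences between $x$ and the origin expresses $V$ as a finite sum of functions, each free of at least one variable and of at most quadratic growth. Since $f^*$ and $q$ have the same $(k-1)$-dimensional margins,

$$\int Vf^*=\int Vq=\int\Delta q=0.$$

Adding this to (6) gives

$$0\ge\mathcal E_q(f^*)=\sum_{j=1}^k\int\left\{q(\partial_j\ell)^2+\partial_jq\,\partial_j\ell+e^\ell\partial_j^2q\right\}dx. \tag{22}$$

In the $j$th term, integrate first over $z=x_j$. For almost every $y$, the function $\ell(y,\cdot)$ has a locally absolutely continuous version with derivative square integrable under $q(\cdot\mid y)$. Also $\int q(z\mid y)e^\ell dz=1$, because $f^*_j=q_j$.

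By (C), Lemma 3 applies to $g=q(\cdot\mid y)$, and the inner integral is $p_j(y)G$. Thus (22) forces $G=0$ for almost every $y$. Hence $\ell=0$ almost everywhere and $f^*=q$.

It follows that $L_n\to0$ for every sequence satisfying the hypotheses of Lemma 2.

By (11), $L(f^{(0)})\le C_0h^{-2}$ for some $C_0$. Fix $\eta\in(0,1)$. There is a $\gamma>0$ such that, for all large $n$ and all $f\in\mathcal K$ with $\eta\le L(f)\le C_0h^{-2}$,

$$L(Tf)\le L(f)-\gamma\min[1,\,h^2\{1+L(f)\}^2]. \tag{23}$$

Otherwise we could choose a subsequence satisfying (19) with $L_n\ge\eta$, contrary to what has just been proved.

If instead $L(f)<\eta$, then (18) gives $L(Tf)<2\eta$ for large $n$. Thus $L(f^{(t)})$ never exceeds $C_0h^{-2}$, and once below $2\eta$ it stays there.

While $L\ge\eta$, (23) shows that $L$ decreases. Each step either lowers $L$ by at least $\gamma$ or raises $1/(1+L)$ by at least $\gamma h^2$. There can be at most $(C_0+1)/(\gamma h^2)$ such steps before $L$ first falls below $\eta$.

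Hence $\sup_{t\ge t_n}L(f^{(t)})\le2\eta$ for all large $n$. Since $\eta$ is arbitrary, the first assertion follows, and Pinsker's inequality gives the second. ∎

## 5. GENERALIZATION TO INCLUDE COMPLETE OBSERVATIONS

Suppose that there are also $n_0$ complete observations, with empirical distribution $\hat p$, and put $\theta_0=n_0/(n_0+n)$. Method (B) now replaces (1) by

$$T_0f=\theta_0K_{h^2}\hat p+(1-\theta_0)Tf.$$

Starting from $K_{h^2}\hat p$, the first iterate is the estimate of Titterington and Mill. Let $w_0$ be the quadratic Wasserstein distance between $\hat p$ and $p$.

**Theorem 3.** *Suppose that (2) holds.*

(i) *If $\theta_0/h^2\to0$, Theorems 1 and 2 hold with $T_0$ in place of $T$.*

(ii) *If $\theta_0/h^2\to\infty$ and $w_0/h\to0$ in probability, iteration of $T_0$ is consistent for every regular $p$, from any start in $\mathcal K$.*

*Proof.* For (i), replace $\mu_f$ by $\theta_0\hat p+(1-\theta_0)\mu_f$. This adds at most $-\log(1-\theta_0)=o(h^2)$ to the right-hand side of (13), and at most $2\theta_0$ to that of (14). Both are absorbed by enlarging $\delta_n$. No other property of $\mu_f$ was used after Lemma 1.

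For (ii), take $q=p$. Inequality (16), with the coupling used in (15), gives

$$L(K_{h^2}\hat p)\le w_0^2/h^2+h^2I/4\to0.$$

By convexity of $L$ and (18),

$$L(T_0f)\le(1-\theta_0+Ch^2)L(f)+Ch^2+o(\theta_0).$$

Therefore

$$\limsup_{t\to\infty}L(f^{(t)})\le\frac{Ch^2+o(\theta_0)}{\theta_0-Ch^2}\to0,$$

and Pinsker's inequality completes the proof. ∎

As an example, take the density (5) with $m=k=3$ and $h=n^{-1/7}$. In three dimensions, with all moments finite, $\mathbb Ew_0^2=O(n_0^{-1/2})$ (Fournier and Guillin, 2015). The iteration is therefore consistent if $n_0/n^{5/7}\to\infty$. It is inconsistent if $n_0/n^{5/7}\to0$, even when the number of complete observations tends to infinity.

Several points remain open. We do not know whether (C) can be dropped, and the constant $6/5$ has not been optimized. Sufficiency has been proved only for $m=k$. The theorems describe all late iterates as $n\to\infty$, but they give no rate and do not assert convergence of the iteration at fixed $n$. The version that imputes simulated values, method (ASr), is not covered.
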